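# Cohypomonotone Min-Max Problems with Constraints: Rigidity and the Role of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity results for constrained nonconvex-nonconcave min-max problems impose $\rho$-cohypomonotonicity, or a weak Minty variational inequality (MVI), on the sum $F+G$ of the $L$-Lipschitz gradient operator and the normal cone. The main source of examples, interaction dominance, is a property of $F$ alone. We ask what this property is worth once constraints are added. First, it does not pass to $F+G$: on compact sets, a quadratic, cubic or bilinearly coupled problem with cohypomonotone $F+G$ is already convex-concave, however large $\rho$ is. Second, on a product of Euclidean balls, cohypomonotonicity of $F$ still suffices. For every $\rho<\frac1L$ we find an $\varepsilon$-stationary point with $\widetilde O(\varepsilon^{-2})$ gradient evaluations in any dimension, even when no weak MVI solution exists. The exponent is optimal for deterministic methods whenever $\rho>0$, and for $\rho>\frac1L$ the problem is as hard as general min-max optimization. Third, for constraints with condition number $\kappa$, we show that the threshold is $\frac{1}{\sqrt\kappa L}$ up to a factor smaller than two.

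## 1 Introduction

This paper concerns the problem
$$\min_{u\in U}\max_{v\in V} f(u,v),\tag{1.1}$$
with compact convex sets $U\subset\mathbb R^m$, $V\subset\mathbb R^n$ and a smooth, possibly nonconvex-nonconcave function $f$. Write $x=(u,v)$ and $F=(\nabla_uf,-\nabla_vf)$, and let $G=N_U\times N_V$ be the normal cone of $U\times V$. We seek an *$\varepsilon$-stationary point*, meaning a feasible $x$ with
$$\operatorname{res}(x):=\operatorname{dist}(0,(F+G)(x))\le\varepsilon .\tag{1.2}$$
Without further structure this takes exponentially many queries (Bernasconi et al., 2026).

Two structural assumptions have been studied extensively. An operator $T$ is *$\rho$-cohypomonotone* (Bauschke et al., 2021) if
$$\langle y-y',x-x'\rangle\ge-\rho\|y-y'\|^2\qquad\forall\,y\in T(x),\ y'\in T(x').\tag{1.3}$$
A zero $x^\star$ of $T$ is a *$\rho$-weak MVI solution* (Diakonikolas et al., 2021) if
$$\langle y,x-x^\star\rangle\ge-\rho\|y\|^2\qquad\forall\,y\in T(x).\tag{1.4}$$
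For $L$-Lipschitz $F$ and $\rho<\frac1L$, Alacaoglu, Kim and Wright (2024) reach (1.2) with $\widetilde O(\varepsilon^{-1})$ oracle calls when $T=F+G$ satisfies (1.3), and with $\widetilde O(\varepsilon^{-2})$ calls when it satisfies (1.4).

**Motivation.** The leading example for (1.3) in that work is the class of interaction dominant problems of Grimmer et al. (2023). Interaction dominance amounts to cohypomonotonicity of $F$ (Hajizadeh et al., 2023). Thus the example concerns $F$, while the theorems concern $F+G$. The difference is already visible in the plane.

**Example 1.1.** Let $U=V=[-1,1]$, $a>0$, and $f(u,v)=-\frac a2u^2+uv+\frac a2v^2-u+2v$. Then $F$ is cohypomonotone with $\rho L=a/\sqrt{1+a^2}$, which can be arbitrarily small. We have $F(1,1)=(-a,-3-a)$ and $F(-1,1)=(a,-1-a)$. At each of these two corners, $(F+G)(x)$ therefore contains a neighborhood of $0$. Taking small $y$ in (1.4) forces $x^\star$ to equal both corners. So $F+G$ has no weak MVI solution for any $\rho$. ◆

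This leads to our question: *if only $F$ is cohypomonotone, can the constrained problem still be solved efficiently?* The answer depends on the shape of the sets.

**First-order oracles.** We count evaluations of $F$, which may be made at infeasible points. The sets are known, and computations involving only them are not charged. All algorithms are deterministic. The lower bounds also allow evaluations of $f$.

| Cohypomonotone operator | Reference | Constraints | Range of $\rho L$ | Oracle complexity |
|---|---|---|---|---|
| $F+G$ | Cai et al. (2022) | convex sets | $<\frac12$ | $O(\varepsilon^{-1})$ |
| $F+G$ | Alacaoglu et al. (2024) | convex sets | $<1$ | $\widetilde O(\varepsilon^{-1})$ |
| $F$ | Theorems 3.1, 4.1 | balls | $(0,1)$ | $\widetilde\Theta(\varepsilon^{-2})$ |
| $F$ | Theorem 4.2 | balls | $>1$ | not polynomial |
| $F$ | Theorems 3.1, 4.1 | condition number $\kappa$ | $(0,\frac1{\sqrt\kappa})$ | $\widetilde\Theta(\varepsilon^{-2})$ |
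| $F$ | Theorem 4.2 | condition number $\kappa$ | $>\frac{2\sqrt\kappa}{\kappa+1}$ | not polynomial |
| $F$ | Theorem 4.2 | boxes | $>0$ | not polynomial |

*Table 1: Oracle calls needed for (1.2). The condition number is defined in Assumption 2.*

**Contributions.** Section 2 shows that Example 1.1 reflects a general obstruction. If $F+G$ is cohypomonotone, then each player's problem is convex against every extreme point of the opponent's set. For several standard problem classes, this leaves only convex-concave instances.

Section 3 contains our main result, an algorithm that needs cohypomonotonicity of $F$ only. To our knowledge, it is the first polynomial guarantee for interaction dominant problems under constraints that makes no Minty-type assumption on $F+G$. Section 4 shows that its exponent is optimal and that, on balls, its threshold $\frac1L$ is sharp. Appendix D discusses related work and the origins of our tools.

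### 1.1 Preliminaries

**Notation.** Norms are Euclidean, $P_X$ is the projection onto $X$, and $J_T=(\mathrm{Id}+T)^{-1}$. Subscripts $u,v$ denote the two blocks of a vector. *Tilting by $y$* means replacing $f$ with $f-\langle y_u,u\rangle+\langle y_v,v\rangle$. This replaces $F$ with $F-y$ and changes every residual by at most $\|y\|$.

**Assumption 1.** The operator $F$ is $L$-Lipschitz and $\rho$-cohypomonotone on $\mathbb R^{m+n}$.

This assumption does not involve the constraints, and tilting preserves it.

**Assumption 2.** We have $U=\{c_1\le0\}$ and $V=\{c_2\le0\}$, where each $c_j$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $\nabla c_j(0)=0$ and $c_j(0)<0$.

The case $\kappa=1$ is that of two balls with arbitrary radii. Ellipsoids with aspect ratio at most $\sqrt\kappa$ are also covered. Throughout, $D$ is an upper bound on $\max_U\|u\|$, $\max_V\|v\|$ and $\|F(0)\|/L$.

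## 2 Rigidity under Cohypomonotonicity of $F+G$

The result of this section needs neither assumption. Its proof is in Appendix A.

**Theorem 2.1.** *Let $U,V$ be nonempty, compact and convex, let $f$ be continuously differentiable, and let $0\le\rho<\infty$. The following are equivalent.*

*(a) $F+G$ is $\rho$-cohypomonotone.*

*(b) $F-y+G$ has a $\rho$-weak MVI solution for a dense set of tilts $y$.*

*They imply that $f(\cdot,v)$ is convex on $U$ for every extreme point $v$ of $V$, and that $f(u,\cdot)$ is concave on $V$ for every extreme point $u$ of $U$.*

**Corollary 2.2.** *Suppose in addition that $f(u,v)=g(u)+\langle u,Bv\rangle-h(v)$, or that $f$ is affine in one player's variable, or that $f$ is a polynomial of degree at most three. Then (a) and (b) hold if and only if $f$ is convex-concave on $U\times V$.*

*Proof.* A convex-concave problem has monotone $F+G$. Conversely, in each of the three cases, the set of $v$ for which $f(\cdot,v)$ is convex on $U$ is a convex set. For cubics this holds because $\nabla^2_{uu}f$ is affine in $v$. The set contains the extreme points of $V$, so it contains $V$. The other player is treated in the same way. ∎

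**Remark 2.3.** Within these classes, every instance that is not convex-concave loses the $\rho$-weak MVI condition on a nonempty open set of tilts. Hence no condition on second derivatives that permits nonconvexity can guarantee (1.4), however strong the interaction.

## 3 Algorithm and Analysis under Cohypomonotonicity of $F$

### 3.1 Algorithm Construction and Analysis Ideas

For multipliers $\lambda=(\lambda_1,\lambda_2)\ge0$, define
$$C_\lambda(x)=(\lambda_1\nabla c_1(u),\ \lambda_2\nabla c_2(v)).$$
A stationary point is a feasible zero of $F+C_\lambda$ that satisfies complementary slackness. The multiplier $\lambda_j$ adds curvature between $\lambda_j$ and $\kappa\lambda_j$ to the problem of player $j$.

**(I)** *Small multipliers do no harm.* If $0<\kappa\lambda_j<\frac1\rho$ for both $j$, the cocoercivity of $C_\lambda$ outweighs the cohypomonotonicity of $F$. Then $F+C_\lambda$ has a unique zero, which an inexact Krasnosel'skiĭ–Mann (KM) iteration finds.

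**(II)** *Large multipliers convexify.* Assumption 1 makes each player's problem $\rho L^2$-weakly convex. A multiplier above $\rho L^2$ makes it strongly convex.

**(III)** These two ranges overlap exactly when $\rho<\frac1{\sqrt\kappa L}$. We cap both multipliers at a value in the overlap and search the resulting square by planar bisection. This yields a solution, or a point at which a capped multiplier fails to enforce its constraint.

**(IV)** In the second case, suppose the violated constraint is that of $v$. We maximize the penalized function over $v\in V$ and run projected gradient descent in $u$. On $\partial V$ the gradient of the penalty is a normal vector. So this solves the original problem, *provided that the maximizer stays on $\partial V$*.

**Discussion.** The proviso in (IV) is the key point. If we maximize over all of $\mathbb R^n$ in place of $V$, the value function is convex by cohypomonotonicity, and step (III) supplies its minimizer. The constrained value function may be nonconvex. However, it lies below the convex one and agrees with it whenever the maximizer is interior. After one strict decrease it is below the minimum of the convex function, so the maximizer can never become interior.

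Replacing $f$ by $f(D\,\cdot)/(LD^2)$ and $c_j$ by $c_j(D\,\cdot)/D^2$, we may take $L=D=1$. This replaces $\rho$ by $\rho L$ and $\varepsilon$ by $\varepsilon/(LD)$. The algorithm and the lemmas use this normalization. The parameter
$$\eta=\tfrac12(\rho+\kappa^{-1/2}),\qquad\text{for which}\quad\rho<\eta\quad\text{and}\quad\kappa\eta^2<1,$$
serves both as the resolvent step size and as the cap.

> **Algorithm 1** (multiplier search followed by descent). **Input:** $\eta$ and an accuracy $\delta$.
> 1. Compute $\bar x$ by the planar search of Lemma 3.5, with inner loop (3.1).
> 2. If $\bar x\in U\times V$, return $\bar x$.
> 3. Otherwise, convert $\bar x$ into a one-sided point by Lemma 3.6.
> 4. Return the output of the descent in Lemma 3.7.

### 3.2 Analysis

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $\rho<\frac1{\sqrt\kappa L}$, and let $0<\varepsilon\le LD/2$. With $\delta$ a small constant multiple of $\varepsilon/(LD)$, Algorithm 1 returns an $\varepsilon$-stationary point after*
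$$O\!\left(\frac{L^2D^2}{\varepsilon^2}\log^3\frac{LD}{\varepsilon}\right)$$
*evaluations of $F$. The constants depend only on $\kappa$ and $\rho L$.*

**Remark 3.2.** On balls, the range is $\rho<\frac1L$, as in Alacaoglu et al. (2024), but the assumption is on $F$. In particular, the theorem covers Example 1.1 and all its tilts.

**Outline of the analysis.** We treat the inner loop, the search and the descent in turn, with proofs in Appendix B. In the lemmas, the hypotheses of Theorem 3.1 hold, constants depend only on $\kappa$ and $\rho$, and $\delta$ is smaller than a suitable such constant.

#### 3.2.1 Inner-Loop Complexity

Let $\gamma=\frac12\min\{1-\rho/\eta,\,1-\kappa\eta^2\}$. With $\widetilde J_{\eta F}$ an approximation of $J_{\eta F}$, we iterate
$$w_{t+1}=w_t+\gamma\big(\widetilde J_{\eta F}(w_t)-J_{-\eta C_\lambda}(w_t)\big),\qquad w_0=0.\tag{3.1}$$

**Lemma 3.3.** *For $\lambda\in[\delta,\eta]^2$, the operator $F+C_\lambda$ has a unique zero $x(\lambda)$. Iteration (3.1) yields a point within $\delta$ of it after $O(\delta^{-1}\log^2\delta^{-1})$ oracle calls.*

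#### 3.2.2 Outer-Loop Complexity

When the multipliers change by a factor $1+\delta$, we can bound the relative movement of $x(\lambda)$ only by $O(\sqrt\delta)$. Interpolation nevertheless has a residual of order $\delta$. This is what gives the optimal exponent.

**Lemma 3.4.** *Let $\lambda,\lambda^1,\dots,\lambda^4\in[\delta,\eta]^2$ satisfy $|\lambda^i_j-\lambda_j|\le\delta\lambda_j$. Every convex combination $\bar x$ of the points $x(\lambda^i)$ satisfies $\|(F+C_\lambda)(\bar x)\|=O(\delta\|\bar x\|)$.*

**Lemma 3.5.** *With $O(\delta^{-1}\log\delta^{-1})$ runs of the inner loop, we can find $\bar x$ and $\lambda\in[0,\eta]^2$ such that $\|(F+C_\lambda)(\bar x)\|=O(\delta)$ and, with $c_j$ evaluated at the corresponding block of $\bar x$,*
$$c_j<0\Rightarrow\lambda_j=0,\qquad c_j>0\Rightarrow\lambda_j=\eta.\tag{3.2}$$

#### 3.2.3 Descent Complexity

We call $x_0=(u_0,v_0)$ *one-sided with error $y$* if
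$$u_0\in U,\qquad v_0\notin\operatorname{int}V,\qquad y\in F(x_0)+N_U(u_0)\times\{\eta\nabla c_2(v_0)\},\tag{3.3}$$
or if the same holds with the players exchanged.

**Lemma 3.6.** *If the point $\bar x$ of Lemma 3.5 is infeasible, then $O(\log\delta^{-1})$ further calls give a one-sided point with error $O(\delta)$.*

**Lemma 3.7.** *From a one-sided point with error $O(\delta)$, we obtain an $O(\delta)$-stationary point with $O(\delta^{-2}\log\delta^{-1})$ calls.*

#### 3.2.4 Total Complexity

*Proof of Theorem 3.1.* By Lemmas 3.3 and 3.5, step 1 uses $O(\delta^{-2}\log^3\delta^{-1})$ calls. If $\bar x$ is feasible, then (3.2) gives $C_\lambda(\bar x)\in G(\bar x)$, so $\operatorname{res}(\bar x)=O(\delta)$. Otherwise, Lemmas 3.6 and 3.7 give the same accuracy within the same budget. Choosing $\delta$ as stated and undoing the normalization completes the proof. ∎

## 4 Lower Bounds

### 4.1 Dependence on the Accuracy

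Without constraints, Assumption 1 with $\rho<\frac1L$ allows the complexity $\widetilde O(\varepsilon^{-1})$. On balls this is lost for every $\rho>0$. Both theorems of this section are proved in Appendix C.

**Theorem 4.1.** *Fix $\bar\rho>0$. For small $\varepsilon$, every deterministic algorithm needs $\Omega(L^2D^2/\varepsilon^2)$ calls on some instance over two unit balls that satisfies Assumption 1 with $\rho L\le\bar\rho$. The constant depends only on $\bar\rho$.*

### 4.2 Range of $\rho$

By a *general instance* we mean (1.1) on $[-1,1]^k\times[-1,1]^k$ for a function $g$ with $|g|\le1$, $\|\nabla g\|\le1$ and $1$-Lipschitz gradient. We use the exponential lower bound of Bernasconi et al. (2026) only in the following weak form: no deterministic algorithm finds an $\varepsilon'$-stationary point of every general instance with $\operatorname{poly}(k,1/\varepsilon')$ evaluations of $g$ and $\nabla g$.

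**Theorem 4.2.** *Fix $\kappa\ge1$ and $\bar\rho>\frac{2\sqrt\kappa}{\kappa+1}$. For every general instance and $\varepsilon'\in(0,1)$, there is an instance of dimension at most $4k+2$ that satisfies Assumptions 1 and 2 with $\rho L\le\bar\rho$ and $L,D=O(1)$, such that:*

*(i) each evaluation of $(f,F)$ needs at most one evaluation of $(g,\nabla g)$;*

*(ii) for some $\varepsilon=1/\operatorname{poly}(k,1/\varepsilon')$, every $\varepsilon$-stationary point yields an $\varepsilon'$-stationary point of the general instance.*

*The same reduction exists for every $\bar\rho>0$ if $U,V$ are boxes, with $D=O(\sqrt k)$. Hence neither class has oracle complexity polynomial in the dimension and $LD/\varepsilon$.*

**Remark 4.3.** The thresholds of Theorems 4.2 and 3.1 have ratio $\frac{2\kappa}{\kappa+1}<2$. For balls, both equal $\frac1L$.

## 5 Conclusions

Constraints destroy cohypomonotonicity in the standard examples, but sufficiently round constraints preserve tractability. We have not determined the exact threshold for $\kappa>1$, nor treated the endpoint $\rho L=1$ for balls. Other open questions are whether the planar search can be replaced by a single-loop method, whether feasible queries suffice, and what the optimal complexity is with stochastic oracles.

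## A Proofs for Section 2

*Proof of Theorem 2.1.* Let $T=F+G$. For every $y$, Brouwer's theorem applied to $x\mapsto P_{U\times V}(x-F(x)+y)$ gives a zero of $T-y$. Hence (a) implies (b).

Assume (b). By compactness and passage to the limit, for every $\bar y$ there is a point $\bar x$ with $\langle y-\bar y,x-\bar x\rangle\ge-\rho\|y-\bar y\|^2$ whenever $y\in T(x)$. Given $y\in T(x)$ and $y'\in T(x')$, take $\bar y=\frac12(y+y')$ and add the two inequalities. The result is (1.3).

**Freezing one player.** Assume (a). Let $\bar v$ be an exposed point of $V$, that is, the unique maximizer of some $\langle a,\cdot\rangle$ on $V$. Put $g=f(\cdot,\bar v)$. We claim that $S=\nabla g+N_U$ is $\rho$-cohypomonotone.

Take $\nu\in N_U(u)$ and $\nu'\in N_U(u')$. Let $v_t$ and $v_t'$ maximize $f(u,\cdot)+t\langle a,\cdot\rangle$ and $f(u',\cdot)+t\langle a,\cdot\rangle$ over $V$. Both tend to $\bar v$ as $t\to\infty$, and
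$$(\nabla_uf(u,v_t)+\nu,\ ta)\in T(u,v_t),\qquad(\nabla_uf(u',v_t')+\nu',\ ta)\in T(u',v_t').$$
The second blocks cancel in (1.3). Letting $t\to\infty$ proves the claim.

**Removing $\rho$.** Fix $u,u'\in U$ and $t\in(0,\frac12)$, and put $h=\nabla g(u')-\nabla g(u)$. Let $z$ and $z'$ be global minimizers over $U$ of $g-\langle\nabla g(u)+th,\cdot\rangle$ and $g-\langle\nabla g(u')-th,\cdot\rangle$. Comparing the values of these two functions at $z$ and $z'$ gives $\langle h,z'-z\rangle\ge0$.

We also have $\nabla g(u)+th\in S(z)$ and $\nabla g(u')-th\in S(z')$. The claim therefore gives
$$\langle h,z-u\rangle\ge-\rho t\|h\|^2,\qquad\langle h,u'-z'\rangle\ge-\rho t\|h\|^2.$$
Adding the three inequalities and letting $t\to0$ gives $\langle h,u'-u\rangle\ge0$. So $g$ is convex on $U$.

Every extreme point is a limit of exposed points (Rockafellar, 1970, Theorem 18.6), and convexity passes to the limit. The argument for the other player is symmetric. ∎

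## B Proofs for Section 3

For two points $x,x'$, write $d=x-x'$, $e=F(x)-F(x')$ and $b=C_\lambda(x)-C_\lambda(x')$. Assumption 1 gives
$$\langle e,d\rangle\ge-\rho\|e\|^2\ge-\rho\|d\|^2.\tag{B.1}$$
For $\lambda\in(0,\eta]^2$, let $\|d\|_\lambda^2=\lambda_1\|d_u\|^2+\lambda_2\|d_v\|^2$, with dual norm $\|b\|_*^2=\|b_u\|^2/\lambda_1+\|b_v\|^2/\lambda_2$. Note that $\|\cdot\|\le\|\cdot\|_*$. Each $\nabla c_j$ is $1$-strongly monotone and $\frac1\kappa$-cocoercive, so
$$\langle b,d\rangle\ge\|d\|_\lambda^2,\qquad\langle b,d\rangle\ge\frac{\|b\|_*^2}{\kappa}\ge\frac{\|b\|^2}{\kappa\eta}.\tag{B.2}$$

### B.1 Complexity of the Inner Loop

*Proof of Lemma 3.3.* The maps $\eta F$ and $\eta C_\lambda$ are contractions, with constants $\eta$ and $\kappa\eta^2$. So $J=J_{\eta F}$ and $K=J_{-\eta C_\lambda}$ are single-valued, everywhere defined and Lipschitz.

At the points $w=x+\eta F(x)$, the increments of $w$ and of $\mathrm{Id}-J$ are $d+\eta e$ and $\eta e$. By (B.1),
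$$\langle\eta e,d+\eta e\rangle\ge(1-\rho/\eta)\|\eta e\|^2.\tag{B.3}$$
At the points $w=x-\eta C_\lambda(x)$, the increments of $w$ and of $K-\mathrm{Id}$ are $d-\eta b$ and $\eta b$. By (B.2) and $\|d-\eta b\|\le2\|d\|$,
$$\langle\eta b,d-\eta b\rangle\ge(1-\kappa\eta^2)\,\eta\langle b,d\rangle\ge(1-\kappa\eta^2)\max\Big\{\|\eta b\|^2,\ \frac{\eta\delta}4\|d-\eta b\|^2\Big\}.$$
The sum $K-J$ of these two operators is thus $\gamma$-cocoercive and $\Omega(\delta)$-strongly monotone. It follows that $\mathrm{Id}-\gamma(K-J)$ is a contraction with factor $1-\Omega(\delta)$.

Its fixed point $w^\star$ has norm $O(1/\delta)$, since $K(0)=0$ and $\|J(0)\|=O(1)$. The identity $J(w)=K(w)=x$ means $x+\eta F(x)=w=x-\eta C_\lambda(x)$. Hence $J(w^\star)$ is the unique zero of $F+C_\lambda$.

Evaluate $J(w_t)$ to within a small multiple of $\delta^2$ by the contraction $z\mapsto w_t-\eta F(z)$. The accumulated error in (3.1) is then a small multiple of $\delta$, and the iterates have norm $O(1/\delta)$. Each evaluation therefore costs $O(\log\delta^{-1})$ calls. After $O(\delta^{-1}\log\delta^{-1})$ iterations, $\widetilde J_{\eta F}(w_t)$ is within $\delta$ of $x(\lambda)$. ∎

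### B.2 Complexity of the Outer Loop

*Proof of Lemma 3.4.* Let $x=x(\lambda)$, $x^i=x(\lambda^i)$ and $\bar x=\sum_i\pi_ix^i$. Let $d^i,e^i,b^i$ be the increments from $x$ to $x^i$, with $b^i$ and the weighted norms defined using $\lambda$. Put $r^i=(C_{\lambda^i}-C_\lambda)(x^i)$. Then
$$e^i=-b^i-r^i,\qquad\|r^i\|_*\le\kappa\delta\|x^i\|.$$
With $Q_i=\langle b^i,d^i\rangle$, inequalities (B.1) and (B.2) give
$$Q_i\le\rho\|b^i+r^i\|^2-\langle r^i,d^i\rangle\le\rho\big(\sqrt{\kappa\eta Q_i}+\|r^i\|_*\big)^2+\|r^i\|_*\sqrt{Q_i}.$$
Since $\rho\kappa\eta<1$, this implies $\sqrt{Q_i}=O(\delta\|x^i\|)$.

In particular, $\|d^i\|\le\sqrt{Q_i/\delta}=O(\sqrt\delta\|x^i\|)$. For small $\delta$ we obtain $\|x^i\|\le2\|x\|\le4\|\bar x\|$. Writing $\Delta=\delta\|\bar x\|$, we conclude from (B.2) that
$$\|d^i\|_\lambda=O(\Delta),\qquad\|e^i\|_*=O(\Delta).\tag{B.4}$$

Let $w^i=x^i+\eta F(x^i)$, let bars denote $\pi$-averages, and put $z=J_{\eta F}(\bar w)$. By (B.3), the identity $\sum_i\pi_i(w^i-\bar w)=0$, and (B.4),
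$$\begin{aligned}(\eta-\rho)\sum_i\pi_i\|F(x^i)-F(z)\|^2&\le\sum_i\pi_i\langle F(x^i)-F(z),\,w^i-\bar w\rangle\\&=\sum_i\pi_i\langle e^i,\ d^i-\bar d+\eta(e^i-\bar e)\rangle=O(\Delta^2).\end{aligned}$$
Hence $F(z)-F(x)$ and $z-\bar x=\eta\sum_i\pi_i(F(x^i)-F(z))$ both have norm $O(\Delta)$. It follows that $\|F(\bar x)-F(x)\|=O(\Delta)$.

Finally, $\|C_\lambda(\bar x)-C_\lambda(x)\|\le\kappa\|\bar d\|_\lambda=O(\Delta)$ and $(F+C_\lambda)(x)=0$. ∎

*Proof of Lemma 3.5.* Let $N=\lceil2\delta^{-1}\log\delta^{-1}\rceil$. For $s\in[0,N]^2$, put $\lambda_j(s)=\delta(\eta/\delta)^{s_j/N}$. At an integer node $s$, let $\hat x(s)$ be the output of the inner loop for $\lambda(s)$, computed only when needed. Extend $\hat x=(\hat u,\hat v)$ to each unit cell by bilinear interpolation. Within a cell the multipliers differ by a factor of at most $e^{\delta/2}$, so Lemmas 3.3 and 3.4 give
$$\|(F+C_{\lambda(s)})(\hat x(s))\|=O\big(\delta(1+\|\hat x(s)\|)\big)\qquad\text{for all }s.\tag{B.5}$$

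We look for a zero of the continuous map
$$\Gamma(s)=s-P_{[0,N]^2}\big(s+(c_1(\hat u(s)),\,c_2(\hat v(s)))\big).$$
On a grid line, $\Gamma$ is determined by the nodes of that line. We stop as soon as $\Gamma$ vanishes on a line that we examine.

If $\Gamma$ has no zero on the boundary of the square, its winding number there is $1$. To see this, deform the projection term linearly to the center of the square. Now cut the current rectangle along a grid line that nearly halves its longer side. Winding numbers add, so we can keep a half with nonzero winding number. The lengths of the cuts sum to $O(N)$. After $O(N)$ node evaluations, we reach a unit cell on which $\Gamma$ is fully known and has a zero.

At a zero $s$, put $\bar x=\hat x(s)$ and $\lambda=\lambda(s)$. Then $c_j<0$ implies $\lambda_j=\delta$, and $c_j>0$ implies $\lambda_j=\eta$.

It remains to bound $\|\bar x\|$. Let $x'$ be $\bar x$ with its infeasible blocks set to zero, so that $\|x'\|\le\sqrt2$. Those blocks have multiplier $\eta$, so (B.1), (B.2) and (B.5) give
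$$(\eta-\rho)\|\bar x-x'\|\le\|(F+C_\lambda)(\bar x)-(F+C_\lambda)(x')\|=O(1+\delta\|\bar x\|).$$
Thus $\|\bar x\|=O(1)$, and the bound in (B.5) is $O(\delta)$. Resetting $\lambda_j$ from $\delta$ to $0$ when $c_j<0$ adds only $O(\delta)$. ∎

### B.3 Complexity of the Descent

We use the standard fact that projected forward steps converge linearly for a strongly monotone Lipschitz operator on a closed convex set.

*Proof of Lemma 3.6.* Let $y=(F+C_\lambda)(\bar x)$. If exactly one constraint is violated, then $\bar x$ is one-sided with error $y$ by (3.2).

Suppose both are violated. Then $\bar x$ is the unique zero of the $(\eta-\rho)$-strongly monotone operator $A=F-y+C_{(\eta,\eta)}$. Let $x'$ and $x''$ be the zeros of $A+N_{U\times\mathbb R^n}$ and $A+N_{\mathbb R^m\times V}$. Both have norm $O(1)$, because $0$ is feasible and $\|A(0)\|=O(1)$. Moreover $u'\in\partial U$, since otherwise $x'=\bar x$.

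If $v'\in\operatorname{int}V$ and $u''\in\operatorname{int}U$, then both points are zeros of $A+G$. They would then coincide, contradicting $u'\in\partial U$. By symmetry, assume $v'\notin\operatorname{int}V$. Since $\eta\nabla c_1(u')\in N_U(u')$, the point $x'$ satisfies (3.3) with error $y$.

Compute $\tilde x$ within $\delta$ of $x'$ using $O(\log\delta^{-1})$ calls. Set $p=\tilde u-F_u(\tilde x)+y_u$ and $u_0=P_U(p)$. Let $v_0$ be a point nearest to $\tilde v$ outside $\operatorname{int}V$. Since $u'=P_U(u'-F_u(x')+y_u)$, we have $\|x_0-x'\|=O(\delta)$. With the normal vector $p-u_0\in N_U(u_0)$, condition (3.3) holds with error $O(\delta)$.

The algorithm carries out this construction for both $x'$ and $x''$, and keeps the point with the smaller error. ∎

*Proof of Lemma 3.7.* Exchanging the players if necessary, assume (3.3). Tilting by $y$ changes residuals by $O(\delta)$, so we may assume $y=0$. Define
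$$\varphi(u)=\max_{v\in\mathbb R^n}\{f(u,v)-\eta c_2(v)\},\qquad\psi(u)=\max_{v\in V}\{f(u,v)-\eta c_2(v)\}.$$
By (B.1), the maximand is $(\eta-\rho)$-strongly concave. Both maximizers are therefore $(\eta-\rho)^{-1}$-Lipschitz in $u$. By Danskin's theorem, $\nabla\varphi$ and $\nabla\psi$ equal $\nabla_uf$ at the respective maximizers, and they are $\ell$-Lipschitz with $\ell=1+(\eta-\rho)^{-1}$.

**The function $\varphi$ is convex.** Take two points $u,u'$ together with their unconstrained maximizers. Then $e_u=\nabla\varphi(u)-\nabla\varphi(u')$ and $e_v=-b_v$, where $b_v$ is the increment of $\eta\nabla c_2$. By (B.1), (B.2) and $\rho\kappa\eta<1$,
$$\langle e_u,d_u\rangle+\rho\|e_u\|^2\ge\langle b_v,d_v\rangle-\rho\|b_v\|^2\ge0.$$
The Hessian of $\varphi$ exists almost everywhere, and each of its eigenvalues $\mu$ thus satisfies $\mu(1+\rho\mu)\ge0$. Also $\mu\ge-\rho$, because $\varphi$ is a supremum of $\rho$-weakly convex functions. Since $\rho<1$, we get $\mu\ge0$. As $\nabla\varphi$ is Lipschitz, $\varphi$ is convex.

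Condition (3.3) now says that $v_0$ is the unconstrained maximizer at $u_0$, and that $u_0$ minimizes $\varphi$ over $U$.

**The iteration.** For $k\ge0$, let $v_k^\star$ be the maximizer defining $\psi(u_k)$. Compute $\tilde v_k$ within $\delta/4$ of it using $O(\log\delta^{-1})$ calls, and set
$$u_{k+1}=P_U\big(u_k-\ell^{-1}\nabla_uf(u_k,\tilde v_k)\big).$$
Stop at the first $k$ with $\ell\|u_{k+1}-u_k\|\le\delta$. At every earlier step,
$$\psi(u_{k+1})\le\psi(u_k)-\frac\ell2\|u_{k+1}-u_k\|^2+\frac\delta4\|u_{k+1}-u_k\|\le\psi(u_k)-\frac{\delta^2}{4\ell}.$$
Since $\psi$ varies by $O(1)$ on $U$, we stop after $O(\delta^{-2})$ steps.

**The maximizer stays on the boundary.** Suppose that $v_k^\star\in\operatorname{int}V$ at the stopping index. Then it is also the unconstrained maximizer. For $k=0$ this contradicts $v_0\notin\operatorname{int}V$. For $k\ge1$ it gives
$$\psi(u_k)=\varphi(u_k)\ge\varphi(u_0)\ge\psi(u_0)>\psi(u_k),$$
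again a contradiction. So $v_k^\star\in\partial V$, and the optimality condition reads $p^\star:=\nabla_vf(u_k,v_k^\star)=t\nabla c_2(v_k^\star)$ with $t\ge\eta$.

**The output.** Let $p=\nabla_vf(u_k,\tilde v_k)$, and let $\hat v$ maximize $\langle p,\cdot\rangle$ over $V$. Strong convexity of $c_2$ and $c_2(\hat v)\le0=c_2(v_k^\star)$ give
$$\frac\eta2\|\hat v-v_k^\star\|^2\le\langle p^\star,v_k^\star-\hat v\rangle\le\langle p^\star-p,\,v_k^\star-\hat v\rangle.$$
Hence $\|\hat v-v_k^\star\|=O(\delta)$. We return $x^{\rm out}=(u_{k+1},\hat v)$, which is within $O(\delta)$ of $(u_k,\tilde v_k)$. By construction,
$$\big(\ell(u_k-u_{k+1}),\,0\big)-F(u_k,\tilde v_k)\in G(x^{\rm out}).$$
Lipschitz continuity of $F$ then gives $\operatorname{res}(x^{\rm out})=O(\delta)$. ∎

## C Proofs for Section 4

**Fact C.1.** *Let $M$ be orthogonal with $M+M^\top=-2\rho_0\,\mathrm{Id}$ for some $\rho_0\ge0$, and let $E$ be $\tau$-Lipschitz with $\tau<1$. Then $M+E$ satisfies Assumption 1 with $L=1+\tau$ and $\rho=(\rho_0+\tau)/(1-\tau)^2$. This remains true after taking a direct sum with a constant operator.*

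*Proof.* The increments satisfy $(1-\tau)\|d\|\le\|e\|\le(1+\tau)\|d\|$ and $\langle e,d\rangle\ge-(\rho_0+\tau)\|d\|^2$. ∎

### C.1 Proof of Theorem 4.1

Carmon et al. (2020, Lemmas 2 and 3 and the proof of Proposition 1) construct functions $h_T:\mathbb R^T\to\mathbb R$ with the following properties.

- $\nabla h_T$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0$, and $\|\nabla h_T\|\le23\sqrt T$.
- If $z_T=0$, then some $j$ has $|z_j|<1$ and $|\partial_jh_T(z)|>1$.
- For every deterministic algorithm, there is a matrix $W$ with orthonormal columns such that its first $T$ queries $u$ to $h_T(W^\top\cdot)$ satisfy $(W^\top u)_T=0$.

Put $R=50\sqrt T$ and $g(u)=h_T(RW^\top u)/(\ell_0R^2)$, so that $\nabla g$ is $1$-Lipschitz. Let $U$ be the unit ball. We claim that
$$u\in U,\ (W^\top u)_T=0\quad\Longrightarrow\quad\operatorname{dist}(0,\nabla g(u)+N_U(u))>\frac1{2\ell_0R}.\tag{C.1}$$
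Otherwise, with $z=RW^\top u$, we would have $\|W\nabla h_T(z)+tu\|\le\frac12$ for some $t\ge0$ that vanishes unless $\|u\|=1$. This forces $t\le23\sqrt T+\frac12\le R/2$. The component along the $j$th column of $W$ is then $|\partial_jh_T(z)+tz_j/R|>\frac12$, a contradiction.

Let $V$ be the unit ball in the variables $v=(v_0,v_1)\in\mathbb R\times\mathbb R^m$, and define
$$f(u,v)=\sigma g(u)-\sqrt{\sigma^{-2}+\|u\|^2}+\sigma^{-1}v_0+\langle u,v_1\rangle.$$
Fact C.1 applies with $\rho_0=0$ and $\tau=2\sigma$. For a small constant $\sigma$, we therefore have $\rho L\le\bar\rho$ and $L,D=O(1)$.

Let $p=\nabla_vf=(\sigma^{-1},u)$, so that $\|p\|\ge1$. At an $\varepsilon$-stationary point with $\varepsilon<1$, we have $\|v\|=1$ and $\|p-\mu v\|\le\varepsilon$ for some $\mu\ge0$. Hence $\|v-p/\|p\|\|\le2\varepsilon$. Since $\nabla_uf=\sigma\nabla g(u)+v_1-u/\|p\|$, this gives
$$\operatorname{dist}(0,\nabla g(u)+N_U(u))\le3\varepsilon/\sigma.$$
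Choose $T=\lfloor(\sigma/(300\ell_0\varepsilon))^2\rfloor$. An algorithm querying $f$ is also an algorithm querying $g$. Counting its output as a query, (C.1) shows that it needs more than $T$ queries. ∎

### C.2 Proof of Theorem 4.2

**Removing the cube.** Let $\theta=\varepsilon'/(4\sqrt k)$ and $\omega(t)=\frac12\max\{|t|-1+2\theta,\,0\}^2$. Let $\chi$ be a product of smooth one-dimensional cutoffs, equal to $1$ on $[-1+\theta,1-\theta]^{2k}$ and supported in $[-1,1]^{2k}$. Choose $K=\operatorname{poly}(k,1/\theta)\ge2$ so that $K^{-1}\nabla(\chi g)$ is $1$-Lipschitz and has norm at most $\theta/2$. On $\mathbb R^{2k}$, define
$$\tilde g(u,v)=K^{-1}(\chi g)(u,v)+\sum_i\omega(u_i)-\sum_i\omega(v_i).$$
Its min-max operator $\widetilde F$ is $2$-Lipschitz and satisfies $\|\widetilde F(x)-x\|\le3\sqrt k$.

It suffices to find $x$ with
$$\|\widetilde F(x)\|\le\theta/K.\tag{C.2}$$
Indeed, (C.2) implies $|\omega'(x_i)|\le\theta$, so $|x_i|\le1-\theta$ for every $i$. The operator $F_g$ of $g$ then satisfies $\|F_g(x)+K\omega'(x)\|\le\theta$, with $\omega'$ applied coordinatewise. Move each coordinate with $\omega'(x_i)\ne0$ to $\operatorname{sign}(x_i)$. The vector $K\omega'(x)$ is normal to the cube at the new point, whose residual is at most $\theta+2\theta\sqrt{2k}\le\varepsilon'$.

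**The instance.** Assume first that $\kappa>1$, and put
$$\rho_0=\frac{2\sqrt\kappa}{\kappa+1},\qquad\beta=\frac{\kappa-1}{\kappa+1},\qquad\lambda_0=\frac1{\sqrt\kappa}.$$
Write $u=(u_0,u_1,u_2)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, and likewise for $v$. Take $U=V=\{u_0^2+\|u_1\|^2+\kappa\|u_2\|^2\le1\}$ and
$$\begin{aligned}f(u,v)={}&\frac{\rho_0}2\big(\|v_1\|^2+\|v_2\|^2-\|u_1\|^2-\|u_2\|^2\big)+\beta\big(\langle u_1,v_2\rangle+\langle u_2,v_1\rangle\big)\\&+\lambda_0(v_0-u_0)+\sigma r^2\,\tilde g(u_1/r,\,v_1/r).\end{aligned}$$
Since $\rho_0^2+\beta^2=1$, Fact C.1 applies with $\tau=2\sigma$. Fix $\sigma$ so small that $\rho L\le\bar\rho$. Below, constants depend only on $\kappa$ and $\sigma$, and $\zeta=r\sqrt k$ is sufficiently small. Property (i) and the bounds $L,D=O(1)$ follow from the definition.

**Its stationary points.** Suppose $\operatorname{res}(u,v)\le\zeta^3$, with normal vectors $\lambda(u_0,u_1,\kappa u_2)$ and $\mu(v_0,v_1,\kappa v_2)$. Write $\approx$ for equality up to $O(\zeta^3)$.

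The scalar coordinates give $\lambda u_0\approx\lambda_0\approx\mu v_0$. So both constraints are active and $\lambda,\mu=O(1)$. After changing the multipliers by $O(\zeta^3)$, we may assume $\lambda,\mu\ge\lambda_0$. The last blocks give
$$(\kappa\mu-\rho_0)v_2\approx\beta u_1,\qquad(\kappa\lambda-\rho_0)u_2\approx-\beta v_1.\tag{C.3}$$
Both coefficients on the left are at least $\sqrt\kappa-\rho_0=\sqrt\kappa\,\beta>0$. Eliminating $u_2$ and $v_2$ from the remaining equations gives
$$q(\lambda,\mu)u_1+\sigma r\widetilde F_u\approx0,\qquad q(\mu,\lambda)v_1+\sigma r\widetilde F_v\approx0,\tag{C.4}$$
where $\widetilde F$ is evaluated at $(u_1,v_1)/r$ and
$$q(\lambda,\mu)=\lambda-\rho_0+\frac{\beta^2}{\kappa\mu-\rho_0}=\lambda-\mu+\frac{(\sqrt\kappa\,\mu-1)^2}{\kappa\mu-\rho_0}.$$
Note also that $r\widetilde F=(u_1,v_1)+O(\zeta)$.

By symmetry, assume $\mu\ge\lambda$. Then $q(\mu,\lambda)\ge0$, so (C.4) and (C.3) give $v_1,u_2=O(\zeta)$. From (C.3) we also have $\sqrt\kappa\|v_2\|\le\|u_1\|+O(\zeta^3)$. As both constraints are active,
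$$v_0^2\ge1-\|u_1\|^2-O(\zeta^2)\ge u_0^2-O(\zeta^2).$$
Together with $\lambda u_0\approx\lambda_0\approx\mu v_0$, this yields $\mu-\lambda=O(\zeta^2)$. Hence $q(\lambda,\mu)\ge-\sigma/2$, and (C.4) and (C.3) give $u_1,v_2=O(\zeta)$.

Now $u_0,v_0=1-O(\zeta^2)$, so $\lambda,\mu=\lambda_0+O(\zeta^2)$ and both values of $q$ are $O(\zeta^2)$. By (C.4),
$$\|\widetilde F((u_1,v_1)/r)\|=O(\zeta^3/r)=O(r^2k^{3/2}).$$
This implies (C.2) for some $r=1/\operatorname{poly}(k,1/\varepsilon')$, which proves (ii) with $\varepsilon=\zeta^3$. For $\kappa=1$, omit $u_2$ and $v_2$. The coefficients in (C.4) are then $\lambda-1\ge0$ and $\mu-1\ge0$, so $u_1,v_1=O(\zeta)$ directly, and we conclude in the same way.

**Boxes.** Let $u_1,v_1\in[-1,1]^k$ and $u_2,v_2\in[0,2]^k$. With $\mathbf 1$ the all-ones vector, take
$$f=\sigma\tilde g(u_1,v_1)+\langle u_1-2\cdot\mathbf 1,\,v_2\rangle+\langle u_2,\,v_1+2\cdot\mathbf 1\rangle.$$
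Fact C.1 applies with $\rho_0=0$, so $\rho L\le\bar\rho$ for small $\sigma$.

Consider a point with residual at most $\sigma\theta/K$. All entries of $F_{u_2}$ and $F_{v_2}$ are at least $1$, which forces $u_2=v_2=0$. No coordinate of $(u_1,v_1)$ can equal $\pm1$, because the corresponding entry of $\widetilde F$ would have size at least $\theta$ and the sign of the outward normal. The normal vector in these blocks therefore vanishes, and (C.2) holds. ∎

## D Additional Remarks on Related Work

The closest work is Alacaoglu et al. (2024). Later results for constrained problems with $\rho<\frac1L$ remove a logarithmic factor under the weak MVI (Pethick et al., 2025) or weaken the noise assumption (Alacaoglu and Kim, 2026). They also place their assumption on $F+G$, so they do not cover Example 1.1. Sum rules for generalized monotone operators appear in Bartz et al. (2022) and Evens et al. (2023). We know of no earlier necessary condition of the kind in Theorem 2.1.

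The geometry of the feasible set has been exploited in other ways. Ostrovskii et al. (2021) treat a maximization domain whose diameter is small relative to the accuracy. Anagnostides et al. (2026) solve affine variational inequalities on a Euclidean ball without a Minty solution. Theorem 3.1 allows nonlinear operators and sets of any size, under Assumption 1.

Several of our tools are known.

- The resolvent estimate (B.3) is from Bauschke et al. (2021), and its use with inexact resolvents follows Alacaoglu et al. (2024).
- Compensating cohypomonotonicity by cocoercivity appears in Bartz et al. (2022).
- Searching over a multiplier is classical for trust regions (Moré and Sorensen, 1983), and the planar bisection follows Hirsch et al. (1989).
- The averaging step in Lemma 3.4 is a form of the transportation formula of Burachik et al. (1999).
- Convexity of $\varphi$ is a variant of the envelope calculus of Grimmer et al. (2023).
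- Descent on a max-function is standard for nonconvex-strongly-concave problems (Nouiehed et al., 2019).

What is new in the algorithm is the overlap of the two multiplier ranges, together with the comparison of $\varphi$ and $\psi$ that keeps the descent on the boundary.
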